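# The Price of Reversibility in Inference Metaprogramming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Handa, Mansinghka and Rinard prove that inference metaprograms converge when their subproblem selection strategies are reversible and connect the trace space. We determine what reversibility costs. Call a selection rule *sound* if it preserves the posterior whichever correct MCMC algorithm is run on the subproblems. For programs with $n$ stochastic choices and subproblems with at most $k\le n/2$ choices, the worst-case ratio between the spectral gaps of the best sound rule and the best reversible metaprogram is exactly $\binom nk/2$. The lower bound holds against all state-dependent and nested reversible metaprograms, and it is witnessed by programs of polynomial size. For $k=n/2$, a coin toss between two irreversible strategies has relaxation time about 4, while every reversible metaprogram needs $\Omega(2^n/\sqrt n)$ steps. For binary choices the worst-case ratio is $2^k$, up to a polynomial factor in $k$.

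## 1 Introduction

Probabilistic programming separates a model from the algorithm that samples its posterior. Inference metaprogramming [2] makes the algorithm programmable too. A metaprogram repeatedly selects part of the current execution trace and passes that subproblem to an MCMC algorithm, which it treats as a black box. Selection may depend on the trace, so it can direct effort to where it is useful. It can also bias the result.

### 1.1 Subproblem Selection and Reversibility

Handa, Mansinghka and Rinard [1] give conditions that exclude such bias. Their metaprograms draw one of several selection strategies with fixed probabilities. They converge if the strategies connect the trace space and each strategy is *reversible*, which means that its subproblems partition the trace space. (The term does not refer to detailed balance.)

Some form of connectivity is plainly necessary. Reversibility, however, is required of each strategy separately, although only their mixture is executed. This suggests a question:

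> How much slower can the best reversible metaprogram be than the best selection rule that is merely correct?

A speedup over a random scan does not answer it, because reversible strategies are themselves state-dependent and can often reproduce the speedup (Section 6). A lower bound must defeat every partition of the trace space into small subproblems.

### 1.2 Our Result

We call the ratio of the two optimal spectral gaps the *price of reversibility*. Sound rules turn out to be fractional packings of subproblems, and reversible metaprograms are mixtures of integral packings. Standard rounding ideas therefore bound the price from above (Section 3). Our main results are matching lower bounds.

- **The Exact Price:** For $k\le n/2$ the supremum of the price is $\binom nk/2$. It is approached by polynomial-size programs with uniform posteriors. On these programs no reversible metaprogram improves on the uniform random scan by more than a factor $1+o(1)$. The fast rule runs in polynomial time and can be written in the syntax of [1].
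- **Positive Posteriors:** Hard constraints are not the cause. The price reaches $\binom nk/(35n)$ when every assignment has positive probability.
- **Binary Choices:** When each choice is a single bit and $n$ is unrestricted, the worst-case price lies between $\Omega(2^k/k^{5/2})$ and $2^k$.

To our knowledge these are the first lower bounds that separate reversible metaprograms from other correct ones.

## 2 Programs and Execution Model

**Traces:** A program makes $n$ stochastic choices, each with finitely many values, and conditions on observations. We identify a trace with its vector of choices. Let $\pi$ be the posterior and $X$ its support, with $|X|\ge2$. We require reversibility only on $X$, which strengthens our lower bounds.

**Subproblems:** For $S\subseteq[n]$ and $x\in X$, put
$$C_S(x)=\{y\in X: y_i=x_i\text{ for all }i\notin S\}.$$
The extraction procedure of [1] turns the choices outside $S$ into observations. The resulting subprogram has posterior $\pi_C=\pi(\cdot\mid C)$, where $C=C_S(x)$. We identify the subproblem with this set of traces.

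A *menu* is a family of permitted sets $S$. A *cell* is either a set $C_S(x)$ with $S$ in the menu, or a singleton, which represents an idle step. The *width* of a menu is the size of its largest antichain. The menu $\mathcal M_k$ consists of all sets of size at most $k$. For $k\le n/2$ it has width $\binom nk$, by the LYM inequality.

**Black Boxes:** A black box assigns to each cell $C$ an irreducible, aperiodic kernel $K_C$ on $C$ with stationary distribution $\pi_C$. These are the generalized Markov kernels of [1]. The *exact* black box has $K_C(x,\cdot)=\pi_C$.

**Selectors:** At the trace $x$, a selector picks a cell $C\ni x$ with probability $\sigma(C\mid x)$. Its kernel is
$$P(x,\cdot)=\sum_{C\ni x}\sigma(C\mid x)K_C(x,\cdot).$$
It is *sound* if $\pi P=\pi$ for every black box.

**Reversible Metaprograms:** A *strategy* is a deterministic selector $x\mapsto C(x)$. It is *reversible* if $x^{(1)}\in C(x^{(t)})$ whenever $x^{(j+1)}\in C(x^{(j)})$ for all $j<t$. Equivalently, the sets $C(x)$ partition $X$ [1]. Different parts may free different choices.

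A *reversible metaprogram* draws a reversible strategy with probabilities that do not depend on the trace. This definition covers the nested metaprograms of [1], with the menu restricting only the innermost subproblems. Indeed, each root-to-leaf path successively refines a partition of $X$, and the probability of the path is fixed.

## 3 Sound Subproblem Selection

**Theorem 1.** *A selector is sound if and only if, for each cell $C$, the probability $\sigma(C\mid x)$ has the same value $w(C)$ at all $x\in C$. In particular, a strategy is sound if and only if it is reversible. A sound selector whose cells of positive weight connect $X$ converges to $\pi$ for every black box.*

*Proof.* If the weights exist, then $(\pi P)(y)=\sum_{C\ni y}w(C)\pi(y)=\pi(y)$.

Conversely, start from the exact black box and replace a single $K_C$ by $(I+K_C)/2$. Both black boxes preserve $\pi$. Subtracting, the measure $\pi(x)\sigma(C\mid x)$ on $C$ is invariant under $K_C$. It is therefore proportional to $\pi_C$.

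For a strategy, the condition says that $y\in C(x)$ implies $C(y)=C(x)$, so the cells form a partition. Finally, $P\ge w(C)K_C$ on each cell, which gives irreducibility and aperiodicity. ∎

A sound selector is thus a weighting $w\ge0$ of the non-singleton cells with $\sum_{C\ni x}w(C)\le1$ for every $x$. The remaining probability is spent idling. With the exact black box, its kernel is self-adjoint and positive semidefinite. Its Dirichlet form and spectral gap are
$$\mathcal E_w(f)=\sum_C w(C)\,\pi(C)\operatorname{Var}_{\pi_C}(f),\qquad \gamma(w)=\min_{f\text{ nonconstant}}\frac{\mathcal E_w(f)}{\operatorname{Var}_\pi(f)}.$$

**Definition (Price).** For a program whose cells connect $X$, the *price* is the largest gap of a sound selector divided by the largest gap of a reversible metaprogram.

**Example.** Let $\pi$ be uniform on $\{100,010,001\}$, and let the menu consist of the three pairs of choices. Select the bit that is on together with a random other bit. Each of the three two-trace cells gets weight $1/2$, so the rule is sound. Any two of these cells meet, so a reversible metaprogram gives them total weight at most 1. The optimal gaps are $3/4$ and $1/2$, and the price is $3/2$.

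**Theorem 2.** *Let $w$ be a sound selector. Put $\rho=W/2$ if the menu has width $W\ge2$, or put $\rho=N$ if every cell has at most $N$ traces. In either case some reversible metaprogram selects each non-singleton cell $C$ with probability $w(C)/\rho$. Its kernel is $(1-1/\rho)I+P/\rho$ for every black box, and the price is at most $\rho$.*

*Proof.* It suffices to produce a random family of disjoint cells with these marginals, since singletons complete it to a partition.

*Width.* By Dilworth's theorem the menu is a union of $W$ chains. Assign each non-singleton cell to one chain that generates it. Intersecting cells of the same chain are nested. Let $h(C)$ be the total weight of the cells in the chain of $C$ that strictly contain $C$, and put $I_C=[h(C),h(C)+w(C))$. The intervals of the cells of chain $j$ that contain $x$ tile an interval $[0,a_j(x))$, and $\sum_j a_j(x)\le1$.

Draw a uniform ordered pair of distinct chains and a uniform $U\in(0,1)$. Keep a cell of the first chain if $U\in I_C$, and a cell of the second if $1-U\in I_C$. Kept cells of one chain are disjoint. If kept cells of different chains $j,j'$ shared a trace $x$, we would have $a_j(x)+a_{j'}(x)>1$, which is impossible. Each cell is kept with probability $2w(C)/W$.

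*Cell size.* Give each cell an independent exponential clock of rate $w(C)$. Keep a cell if it rings before every other cell that meets it. The cells meeting $C$, including $C$, have total weight at most $N$. So $C$ is kept with probability at least $w(C)/N$, and independent thinning gives equality. ∎

## 4 Programs That Attain the Bound

Fix $n\ge3$ and $1\le k\le n/2$, and use the menu $\mathcal M_k$. Write
$$r=n-k,\qquad M=\binom nk,\qquad R=\binom{n-1}{r-1}=\frac{rM}{n},\qquad \kappa=\frac{M-R}{M-1}=\frac kn\cdot\frac{M}{M-1}.$$

### 4.1 Preliminaries

For a prime $q$, let $e(z)=\exp(2\pi iz/q)$. We use three published results.

**Weil's bound, with completion** [14, Chapters 11–12]. If $q>5$, the polynomial $f\in\mathbb F_q[u]$ has degree between 2 and 5, and $U$ is an interval, then $|\sum_{u\in U}e(f(u))|\le4\sqrt q\,(1+\ln q)$.

**Hoffman's bound** [15]. If a $d$-regular graph has all eigenvalues at least $-\lambda$, then an independent set contains at most a fraction $\lambda/(d+\lambda)$ of its vertices.

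**The Kleitman–Winston lemma** [16, Lemma 1]. Let a graph have $\nu$ vertices. Let $s$ be an integer, $\beta\in[0,1]$ and $T\ge\nu e^{-\beta s}$. Suppose that every set $U$ of at least $T$ vertices spans at least $\beta\binom{|U|}2$ edges. Then for $t\ge s$ there are at most $\binom\nu s\binom T{t-s}$ independent sets of size $t$.

### 4.2 Marked Lines

The traces will be the edges of a graph, and the non-singleton cells will be its vertices. A sound selector can pick a random endpoint of the current edge, whereas a reversible strategy must commit to an independent set. We need this graph to be an expander with small independent sets. We must also ensure that no other subproblem allows any move.

Take a prime $q>nM^2$ and put $V=\mathbb F_q^4$. A *codeword* is a polynomial $x(T)$ of degree at most $r$ with coefficients in $V$. We identify it with $(x(1),\dots,x(n))\in V^n$, and write $\operatorname{lead}(x)$ for its coefficient of $T^r$.

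For each of the $M$ sets $F\subseteq[n]$ of size $r$, let $v_F(T)=\prod_{i\in F}(T-i)$. An *$F$-line* is a set $\{x+\tau v_F:\tau\in V\}$ of codewords, and we call $F$ its *direction*. Distinct codewords agree in at most $r$ positions. They agree on $F$ exactly when they lie on a common $F$-line.

Choose $\theta\in\mathbb F_q\setminus[n]$ such that the values $s_F=v_F(\theta)$ are distinct. At most $n+(r-1)\binom M2<q$ values of $\theta$ are excluded. Define
$$\ell_F(x)=x(\theta)-s_F\operatorname{lead}(x).$$
Since $\ell_F(\tau v_{F'})=(s_{F'}-s_F)\tau$, the map $\ell_F$ is constant on each $F$-line. It maps every line of any other direction bijectively onto $V$.

Take disjoint intervals $U_F\subseteq\{1,\dots,q-1\}$ of a common length $D$, and put
$$c(u)=(u^2,u^3,u^4,u^5),\qquad B_F=c(U_F),\qquad \delta=\frac{4M\sqrt q\,(1+\ln q)}{D}.$$
An $F$-line is *marked* if its value of $\ell_F$ lies in $B_F$. Let $X$ be the set of codewords that lie on at least two marked lines.

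**The Program:** Draw $x_1,\dots,x_n$ uniformly from $V$, and observe that $x\in X$.

### 4.3 Properties of Marked Lines

**Lemma 3.** *Every trace lies on exactly two marked lines. A marked $F$-line contains $d=(M-1)D$ traces, and each $F'\ne F$ is the second direction of exactly $D$ of them. The non-singleton cells are exactly the intersections of $X$ with marked lines.*

The proof is in Appendix A.1. Let $G$ be the $d$-regular graph whose vertices are the marked lines and whose edges are the traces.

**Lemma 4.** *Apart from one copy of $d$, every adjacency eigenvalue of $G$ lies in $[-(1+\delta)D,\ (1+\delta)(R-1)D]$.*

The proof is in Appendix A.2.

**Lemma 5.** *There are functions $h_1,\dots,h_n:X\to\mathbb C$, not all constant, such that every non-singleton cell $C$ satisfies*
$$\sum_i\operatorname{Var}_{\pi_C}(h_i)\le\frac\kappa2\sum_i\operatorname{Var}_\pi(h_i).$$

The proof is in Appendix A.3.

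**Lemma 6.** *Suppose the $U_F$ are consecutive intervals in the lexicographic order of $F$. Given $q$, $\theta$ and a quadratic nonresidue, one can test whether $x\in X$, and find the two marked lines through $x$, in time $\operatorname{poly}(n,\log q)$.*

The proof is in Appendix A.4.

### 4.4 The Exact Price

**Theorem 7.** *For $0<\varepsilon<1$ there is a program of size $\operatorname{poly}(n,\log(1/\varepsilon))$, with $n$ choices of $O(\log(M/\varepsilon))$ bits each and a uniform posterior, that has the following properties.*

1. *A fair coin toss between two irreversible strategies is a sound selector with gap at least $(1-\varepsilon)\kappa/2$. An exact step takes expected polynomial time.*
2. *Every reversible metaprogram has gap at most $(1+\varepsilon)\kappa/M$.*
3. *Apply any $t$ reversible strategies, scheduled independently of the trace, with any black boxes. Averaged over the initial trace, the total variation distance from $\pi$ is at least $1-2(1+\varepsilon)t/M-1/|X|$.*

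*Proof.* Use the intervals of Lemma 6 with $D=\lfloor(q-1)/M\rfloor$, so that $\delta\le8M^2(1+\ln q)/\sqrt q$. Since $n\le M$, Bertrand's postulate gives a prime $nM^2<q\le(M/\varepsilon)^{O(1)}$ with $\delta\le\varepsilon/n\le\varepsilon\kappa\le\varepsilon$. Store the three constants of Lemma 6 in the program. That lemma then bounds the program's size.

(1) Of the two marked lines through $x$, one strategy selects the line with the lexicographically smaller direction, and the other selects the remaining line. The mixture gives each marked line weight $1/2$, so it is sound by Theorem 1. If $F$ is neither first nor last, each strategy selects a marked $F$-line at some of its traces and not at others. Hence neither is reversible. To resample a marked $F$-line exactly, draw $u'$ uniformly from $\bigcup_{F'\ne F}U_{F'}$ and solve $\ell_{F'}(x)=c(u')$ on the line.

Let $A$ be the adjacency matrix of $G$ and $E$ its vertex–edge incidence matrix. The exact kernel is $E^{\mathsf T}E/(2d)$. Its nonzero eigenvalues are those of $EE^{\mathsf T}/(2d)=(I+A/d)/2$. By Lemma 4 its gap is at least
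$$\tfrac12\bigl(1-(1+\delta)(1-\kappa)\bigr)\ge\frac{\kappa-\delta}2.\tag{1}$$

(2) By Lemma 3, the non-singleton cells of a reversible strategy form an independent set in $G$. By Lemma 4 and Hoffman's bound, this set contains at most a fraction $(1+\delta)/M$ of the vertices. Since $G$ is regular, these cells have total posterior mass at most
$$2(1+\delta)/M.\tag{2}$$
Lemma 5 now gives
$$\sum_i\mathcal E_w(h_i)\le\frac{(1+\delta)\kappa}{M}\sum_i\operatorname{Var}_\pi(h_i).\tag{3}$$
This inequality is linear in $w$, so it passes to mixtures of strategies. It bounds their gap.

(3) Start from $\pi$. Every step preserves $\pi$, so by (2) it changes the trace with probability at most $2(1+\delta)/M$. The final trace therefore equals the initial one with probability at least $1-2(1+\delta)t/M$. A single trace has posterior mass $1/|X|$. ∎

The uniform random scan over $k$-sets gives each marked line weight $1/M$. By (1) its gap is at least $(1-\varepsilon)\kappa/M$, so it is essentially optimal among reversible metaprograms. For $k=n/2$ and $\varepsilon=1/2$, the selector in part 1 mixes in $O(\log|X|)=O(n^2)$ steps. Part 3 shows that reversible strategies need $\Omega(2^n/\sqrt n)$ steps.

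**Corollary 8.** *For the menu $\mathcal M_k$, the supremum of the price over programs is $\binom nk/2$. For any menu of $W\ge3$ pairwise incomparable sets, it is $W/2$.*

*Proof.* Theorem 2 gives both upper bounds, and Theorem 7 gives the first lower bound. For the second, apply Theorem 7 with $k=1$ and with $W$ choices $y_S$ indexed by the menu. Encode its traces by $x_i=(y_S)_{S\ni i}$. Freeing the $x_i$ with $i\in S'$ frees $y_S$ exactly when $S\subseteq S'$, that is, when $S=S'$. The two programs therefore have the same cells. ∎

## 5 Positive Posteriors and Binary Choices

The programs above use hard constraints and large alphabets. An exponential price survives the removal of either feature.

**Theorem 9.** *For $n\ge3$ and $1\le k\le n/2$, some posterior that is positive on a whole product space has price at least $\binom nk/(35n)$ for $\mathcal M_k$. The selector that witnesses this is sound for every positive posterior on that space.*

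The proof is in Appendix A.5.

**Theorem 10.** *For $k\ge4$ and the menu $\mathcal M_k$, the supremum of the price over programs with any number of binary choices lies between $c_0\,2^k/k^{5/2}$ and $2^k$. Here $c_0>0$ is an absolute constant.*

The upper bound is Theorem 2 with $N=2^k$. The lower bound needs a different construction, given in Appendix A.6.

## 6 Related Work

**Inference Metaprogramming:** Our model is the finite case of the model in [1], which formalizes the constructs of [2]. Gen permits state-dependent composition of kernels when the selection probabilities are invariant under those kernels [3]. This is the sufficiency half of Theorem 1, for which we claim no novelty.

**State-Dependent Selection:** Other selection rules can be corrected by a Metropolis step or an auxiliary variable [4–7]. Recording the selected set as a new stochastic choice also makes selection reversible, but it changes the program. Our bounds concern metaprograms for a fixed program.

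The closest quantitative result is due to Maire and Vandekerkhove [6]. For a posterior supported on a path of $d$ axis-parallel segments, they obtain a speedup of $d/2$ over the uniform random scan. Two reversible strategies, which select the odd and the even segments, already give that speedup. Their example separates state-dependent from state-independent selection, whereas ours separates two classes of state-dependent selection.

**Fractional and Integral Packings:** Theorem 2 combines known ideas: averaging over bipartite subgraphs, as for the imperfection ratio of Gerke and McDiarmid [8], integrality for two laminar families [12], and rounding of hypergraph matchings (see [13]). The distinction between fractional objects and mixtures of integral ones also arises for randomized stopping points [9] and partition bounds in query complexity [10]. Tomon [11] proves large gaps between piercing and packing numbers of boxes. Such gaps do not by themselves bound spectral gaps, because a metaprogram may use cells outside the chosen family. Lemmas 3 and 5 close that route.

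## 7 Conclusion

Reversibility is exactly the right condition for a single strategy. Imposed on each strategy of a mixture, it costs a factor $\binom nk/2$ in the worst case. The condition of Theorem 1 keeps the convergence guarantee for all black boxes and avoids this loss. We have not determined the polynomial factors in Theorems 9 and 10, or whether models in common use have a superpolynomial price.

## References

1. S. Handa, V. Mansinghka, M. Rinard. Compositional inference metaprogramming with convergence guarantees. arXiv preprint, 2019.
2. V. Mansinghka, U. Schaechtle, S. Handa, A. Radul, Y. Chen, M. Rinard. Probabilistic programming with programmable inference. PLDI, 2018.
3. M. Cusumano-Towner. *Gen: A High-Level Programming Platform for Probabilistic Inference.* PhD thesis, MIT, 2020.
4. C. Geyer. The Metropolis–Hastings–Green algorithm. Notes, 2003.
5. M. Cusumano-Towner, A. Lew, V. Mansinghka. Automating involutive MCMC using probabilistic and differentiable programming. arXiv:2007.09871.
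6. F. Maire, P. Vandekerkhove. On Markov chain Monte Carlo for sparse and filamentary distributions. arXiv:1806.09000.
7. J. Fass, F. York, M. Wittmann, J. Kaus, Y. Zhao. A local resampling trick for focused molecular dynamics. arXiv:2305.05475.
8. S. Gerke, C. McDiarmid. Graph imperfection. *J. Combin. Theory B* 83, 2001.
9. R. Dalang, L. Trotter, D. de Werra. On randomized stopping points and perfect graphs. *J. Combin. Theory B* 45, 1988.
10. R. Jain, T. Lee, N. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. arXiv:1401.4512.
11. I. Tomon. Lower bounds for piercing and coloring boxes. arXiv:2209.09887.
12. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
13. Z. Füredi, J. Kahn, P. Seymour. On the fractional matching polytope of a hypergraph. *Combinatorica* 13, 1993.
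14. H. Iwaniec, E. Kowalski. *Analytic Number Theory.* AMS, 2004.
15. W. Haemers. Hoffman's ratio bound. *Linear Algebra Appl.* 617, 2021.
16. W. Samotij. Counting independent sets in graphs. *European J. Combin.* 48, 2015.

## A Appendix

### A.1 Cells (Lemma 3)

Any four vectors $c(u)$ with distinct nonzero $u$ are linearly independent, by Vandermonde's determinant. For distinct directions $F,F',H$,
$$(s_{F'}-s_F)\ell_H=(s_{F'}-s_H)\ell_F+(s_H-s_F)\ell_{F'},\tag{4}$$
and all three coefficients are nonzero. A codeword on three marked lines would thus give a dependence among three distinct vectors $c(u)$. So every trace lies on exactly two.

On a marked $F$-line, each pair $(F',b')$ with $F'\ne F$ and $b'\in B_{F'}$ determines one point with $\ell_{F'}=b'$. These points are distinct by the previous paragraph, which gives the counts.

A non-singleton cell must freeze exactly $r$ choices, so it is the intersection of $X$ with a line. Suppose traces $x,x'$ lie on an unmarked $H$-line. By (4), the equation $\ell_H(x)=\ell_H(x')$ equates two linear combinations, each of two distinct vectors $c(u)$ with nonzero coefficients. Independence forces the two pairs of parameters to coincide. Hence $\ell_F(x)=\ell_F(x')$ for some $F\ne H$. Since $\ell_F$ is injective on the line, $x=x'$. ∎

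### A.2 Spectrum (Lemma 4)

**Claim.** *For $n\ge r\ge0$, a nonzero linear functional on the polynomials in $\mathbb F_q[T]$ of degree at most $r$ vanishes on at most $\binom{n-1}{r-1}$ of the $v_F$.*

We induct on $n$. The cases $r=0$ (where the bound is 0) and $n=r$ are immediate. If the functional kills all multiples of $T-n$, it is a nonzero multiple of evaluation at $n$. It then vanishes exactly when $n\in F$, which gives equality. Otherwise $p\mapsto(T-n)p$ pulls it back to a nonzero functional in degree at most $r-1$. By induction there are at most $\binom{n-2}{r-2}$ zeros with $n\in F$ and at most $\binom{n-2}{r-1}$ with $n\notin F$. This proves the claim.

**Coordinates.** Let $\Gamma_0$ be the space of scalar polynomials of degree less than $r$ that vanish at $\theta$, and let $\Gamma$ be its $V$-valued analogue. Put $g=T^r-\theta^r$, and write $v_F=z_F+s_F+g$ with $z_F\in\Gamma_0$. Each marked line has the form $\{z+b+\tau v_F:\tau\in V\}$ for a unique triple $(F,b,z)$ with $b\in B_F$ and $z\in\Gamma$. For $F'\ne F$ and $b'\in B_{F'}$, its corresponding neighbour in $G$ is
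$$\bigl(F',\,b',\,z+\tau(z_F-z_{F'})\bigr),\qquad \tau=\frac{b-b'}{s_{F'}-s_F}.$$

**Characters.** Let $\lambda$ be a linear functional on $\Gamma$. Define $\Lambda:\Gamma_0\to V$ by $\lambda(\tau p)=\langle\Lambda p,\tau\rangle$, and put $\lambda_F=\Lambda z_F$. The functions $\varphi(F,b)\,e(\lambda(z))$ form an invariant subspace for $A$, and these subspaces together span all functions. On the subspace for $\lambda$, the matrix $A$ acts as the Hermitian matrix
$$A_\lambda\bigl((F,b),(F',b')\bigr)=\mathbf 1[F\ne F']\;e\bigl(\langle\xi_{FF'},b-b'\rangle\bigr),\qquad \xi_{FF'}=\frac{\lambda_F-\lambda_{F'}}{s_{F'}-s_F}.$$

Write $J$ for an all-ones matrix. For $\lambda=0$ we get $(J_M-I_M)\otimes J_D$. It has the eigenvalue $d$ once, and its other eigenvalues are $-D$ and $0$.

Now let $\lambda\ne0$. For $\xi,\eta\in V$, call $L=\{F:\lambda_F+\xi s_F=\eta\}$ a *group* if $|L|\ge2$, and write $\xi_L=\xi$. Each pair $F\ne F'$ lies in exactly one group, and that group has $\xi_L=\xi_{FF'}$. Distinct groups that contain a given $F$ have distinct $\xi_L$, and there are at most $M-1$ of them.

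Every group has $|L|\le R$. To see this, consider the linear map on scalar polynomials of degree at most $r$ that equals $\Lambda$ on $\Gamma_0$, sends $1$ to $\xi$, and sends $g$ to $-\eta$. It is nonzero and kills $v_F$ for every $F\in L$. Apply the claim to one of its nonzero coordinates.

**Factorization.** For each incidence $F\in L$, take the unit vector whose entry at $(F,b)$ is $D^{-1/2}e(\langle\xi_L,b\rangle)$ and whose entries in other directions vanish. Let $Z$ have these vectors as its columns. Then
$$A_\lambda=D\,Z\Bigl(\bigoplus_L(J_{|L|}-I_{|L|})\Bigr)Z^*.$$
Columns with different $F$ are orthogonal. Two columns with the same $F$ have inner product $D^{-1}\sum_{u\in U_F}e(\langle\xi,c(u)\rangle)$ for some $\xi\ne0$. By Weil's bound this has modulus at most $\delta/M$. Summing the rows of $Z^*Z$ gives $\|Z\|^2\le1+\delta$. The middle matrix has spectrum in $[-1,R-1]$, and the lemma follows. ∎

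### A.3 Test Functions (Lemma 5)

For a trace $x$ with marked directions $F,F'$, put
$$h_i(x)=e\bigl(x(i)_1\bigr)\bigl(\mathbf 1[i\in F]+\mathbf 1[i\in F']\bigr),$$
where $x(i)_1$ is the first coordinate of $x(i)$. Let $p=(R-1)/(M-1)=1-\kappa$.

Since $r\ge2$, translation by $(T-\theta)\cdot(1,0,0,0)$ preserves every $\ell_F$, and hence preserves $\pi$. It multiplies $h_i$ by $e(i-\theta)\ne1$, so $h_i$ has mean zero. Under $\pi$ the pair $\{F,F'\}$ is uniform. Therefore $\operatorname{Var}_\pi(h_i)=2(r/n)(1+p)$, and these variances sum to $2r(1+p)$.

On a marked $F$-line the second direction is uniform among the other $M-1$ directions. If $i\in F$, then $x(i)$ is constant on the line, so $h_i$ has variance $p(1-p)=p\kappa$. If $i\notin F$, its variance is at most its second moment, which is $R/(M-1)$. The variances on the line thus sum to at most
$$rp\kappa+\frac{kR}{M-1}=r\kappa(1+p).\qquad∎$$

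### A.4 Decoding (Lemma 6)

We use Prony's method. Interpolate $x$, reject it if it is not a codeword, and compute $\tau=\operatorname{lead}(x)$. If $\ell_F(x)=c(u)$ and $\ell_{F'}(x)=c(u')$, then
$$\tau_j=t\,(u^{j+1}-u'^{\,j+1})\quad(1\le j\le4),\qquad t=(s_{F'}-s_F)^{-1}.$$
Hence $\tau_{j+2}=(u+u')\tau_{j+1}-uu'\tau_j$ for $j=1,2$. This linear system in $u+u'$ and $uu'$ has determinant
$$\tau_1\tau_3-\tau_2^2=-t^2u^2u'^2(u-u')^2\ne0.$$
Solve it, and recover $u,u'$ with one square root, using the Tonelli–Shanks algorithm and the stored nonresidue. Find the intervals that contain $u$ and $u'$, and compute $F\ne F'$ from their lexicographic ranks. Then verify the two equations, and reject if any step fails. ∎

### A.5 Positive Posteriors (Theorem 9)

**Bounding overlaps.** Extend $\ell_F$ to all $x\in V^n$, as the value at $\theta$ of the polynomial of degree less than $r$ that interpolates $x$ on $F$. This agrees with the earlier definition on codewords. Call the product cell $\{y\in V^n:y_F=x_F\}$ marked if $\ell_F(x)\in B_F$. Its intersection with $X$ is the cell of a marked line.

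Take $D=\lfloor q^{3/4}\rfloor$. Choose the $U_F$ independently and uniformly among $\lfloor(q-1)/D\rfloor$ fixed disjoint intervals of length $D$. As $q\to\infty$, they are distinct with probability tending to 1, and $\delta\to0$.

The map $c$ is injective. So for fixed $x$, the events $\ell_F(x)\in B_F$ are independent, and each has probability at most $2q^{-1/4}$. The probability that some $x\in V^n$ lies in $17n$ or more marked cells is at most
$$q^{4n}\,(2Mq^{-1/4})^{17n}\longrightarrow0.$$
Fix a large $q$ and disjoint intervals for which no such $x$ exists.

**The selector.** Give weight $1/(34n)$ to each marked product cell and weight $1/(2n)$ to each single-choice cell, adding the weights if two cells coincide. The total at any point is at most 1. So this selector is sound for every positive posterior on $V^n$.

Let $\pi_\eta(x)\propto\eta^{\operatorname{dist}(x,X)}$, where the distance is Hamming distance. As $\eta\to0$, exact resampling of a cell tends to the uniform distribution on its points nearest to $X$. The limiting kernel never increases the distance, so it is block triangular.

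At each positive distance, the diagonal block has row sums at most $1-1/(2n)$, because some single-choice cell contains a nearer point. The block on $X$ is the kernel of a sound selector that gives each marked line weight at least $1/(34n)$. By (1) its gap is at least $(\kappa-\delta)/(34n)$, which is less than $1/(2n)$. By continuity of eigenvalues, the gap under $\pi_\eta$ is at least $(\kappa-\delta)/(34n)-o(1)$.

**Reversible metaprograms.** Extend the $h_i$ by zero outside $X$. There are finitely many partitions of $V^n$ into cells, and each restricts to a partition of $X$ into cells. As $\eta\to0$, both sides of (3) converge to their values for the restriction. Every reversible metaprogram therefore has gap at most $(1+\delta)\kappa/M+o(1)$, uniformly. For small $\delta$ and $\eta$, the ratio of the two bounds exceeds $M/(35n)$. ∎

### A.6 Binary Choices (Theorem 10)

Notation in this proof is local. Put
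$$K=k-1,\qquad j=\lfloor K/2\rfloor,\qquad Q=\binom Kj,\qquad L=\ln(kQ)>2.$$
Let $m\to\infty$ with $k$ fixed, and put $H=\binom mj$ and $\Delta=\binom{m-j}{K-j}$. There are $\nu=H\Delta/Q$ subsets of $[m]$ of size $K$. Say that two of them *conflict* if they share at least $j$ elements.

**A sparse family.** For any family $\mathcal B$ of $K$-sets, the Cauchy–Schwarz inequality applied to the degrees of the $j$-sets gives
$$\sum_{a,a'\in\mathcal B}\binom{|a\cap a'|}{j}\ge\frac{Q^2|\mathcal B|^2}{H}.$$
Pairs that share more than $j$ elements contribute $|\mathcal B|\cdot o(\Delta)$. If $|\mathcal B|\ge T:=\nu/(kQ)$, then $Q^2|\mathcal B|/H\ge\Delta/k$. For large $m$, the conflict graph on $\mathcal B$ therefore has average degree at least $\beta|\mathcal B|$, where $\beta=Q^2/(2H)$. So the Kleitman–Winston lemma applies with $s=\lceil L/\beta\rceil$.

Retain each $K$-set independently with probability $p=k/\Delta$. Then $p\nu=kH/Q$ and $pT=H/Q^2$. The expected number of retained conflict-free families of size $s+\lceil Ls\rceil$ is at most
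$$\Bigl(\frac{ep\nu}{s}\Bigr)^{s}\Bigl(\frac{epT}{\lceil Ls\rceil}\Bigr)^{\lceil Ls\rceil}\le e^{Ls}\Bigl(\frac{e}{2L^2}\Bigr)^{Ls}\longrightarrow0.$$

Delete every retained set that has a $j$-subset lying in more than $6k$ retained sets. By Chernoff's bound, a retained set is deleted with probability at most $Q\,2^{-6k}\le1/8$. By Markov's inequality, with probability at least $1/2$ no more than $p\nu/4$ sets are deleted. With probability tending to 1, at least $3p\nu/4$ sets were retained. Hence there is a family $\mathcal A$ with three properties:

- Its size is $N\ge kH/(2Q)$.
- Each $j$-set lies in at most $6k$ members.
- Its largest conflict-free subfamily has size $\alpha=O(L^2H/Q^2)$.

**The program.** Use one bit for each element of $[m]$, and one further bit $a^*$ for each $a\in\mathcal A$. Identify a trace with its set of one-bits. The posterior is proportional to a measure $\mu$ carried by three kinds of trace:

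- the *members* $a\in\mathcal A$, with mass 1 each;
- the *tags* $\{a^*\}$, with mass 1 each;
- the *hubs*, which are the $j$-subsets of members, with positive masses that total 1.

**A sound selector.** Let $C_a$ be the cell of all traces contained in $a\cup\{a^*\}$, and give it weight $1/(6k)$. Each pair of tags is also a cell, and we give it weight $1/(2N)$. The total weight at every trace is at most 1.

The cells $C_a$ cover $X$, and $\mu(C_a)\le3$. Since the tag has mass 1,
$$\sum_{x\in C_a}\mu(x)|f(x)-f(a^*)|^2\le4\mu(C_a)\operatorname{Var}_{\pi_{C_a}}(f).$$
Let $\bar f$ be the mean of $f$ over the tags. Then
$$\mu(X)\operatorname{Var}_\pi(f)\le8\sum_a\mu(C_a)\operatorname{Var}_{\pi_{C_a}}(f)+6\sum_a|f(a^*)-\bar f|^2\le48k\,\mu(X)\,\mathcal E_w(f).$$
The last step uses $\sum_a|f(a^*)-\bar f|^2=N^{-1}\sum_{\{a,b\}}|f(a^*)-f(b^*)|^2$. The gap is thus at least $1/(48k)$.

**Reversible metaprograms.** A member $a$ and a tag $\{b^*\}$ differ in exactly $k$ bits. A cell that contains both must free exactly those bits. It therefore contains no other member, and it contains every hub inside $a$. In a partition, the members of such cells are conflict-free, so there are at most $\alpha$ of these cells.

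Let $f$ be the indicator of the tags. A cell without tags contributes nothing to $\mu(X)\mathcal E_w(f)$. Any other cell contributes at most the mass of its members and hubs. Hence $\mu(X)\mathcal E_w(f)\le\alpha+1$ for every reversible strategy, and so for every mixture. On the other hand,
$$\mu(X)\operatorname{Var}_\pi(f)=\frac{N(N+1)}{2N+1}\ge\frac N2.$$
Every reversible metaprogram therefore has gap at most $2(\alpha+1)/N$. Since $Q\ge2^K/(2\sqrt K)$ and $L=O(k)$, the price is at least
$$\frac{N}{96k(\alpha+1)}=\Omega\!\left(\frac{Q}{L^2}\right)=\Omega\!\left(\frac{2^k}{k^{5/2}}\right).\qquad∎$$
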